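# Short MinMax Recurrent Neural Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what MinMax Recurrent Neural Cascades (MinMax RNCs) compute at every state degree, and we bound the layers and neurons they need. Ronca proved that state degree $d$ suffices for regular functions of degree $d$, with a converse only for $d=1$ and no bound on the network. First, we prove the converse for every $d$. Second, we show that $O(n^2\log n)$ neurons of the least possible dimension implement any $n$-state function, and that $O(n\log n\log^* n)$ scalar neurons suffice if the function is group-free. The latter bound is optimal up to its logarithmic factors. It comes from a new Krohn–Rhodes decomposition with a near-linear number of components, where the general bound in use is $2^n$. Third, the worst-case depth for group-free functions is exactly $n-1$ at state degree one, and $\Theta(n)$ at every fixed state degree. Fourth, we find the exact depth of the word problem of every finite group at every state degree.

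## 1 Introduction

A recurrent network can spend three resources on tracking a state: the dimension of its neurons, their number, and the number of layers. Expressivity theorems for cascades usually control only the first.

*MinMax RNCs*, introduced by Ronca [1], are a case in point. Their neurons follow the recurrence
$$x_t=(R_t\otimes x_{t-1})\oplus s_t,\qquad R_t\in\mathbb R^{d\times d},\quad s_t,x_t\in\mathbb R^d,$$
where sums are maxima and products are minima. Theorem 1 of [1] has three claims: dimension $d$ suffices for regular functions of degree $d$, only regular functions can be implemented, and dimension one yields only group-free functions. It does not identify the functions obtained at any $d\ge2$. Depth and width are left open there because the corresponding questions about automata are open.

*The Krohn–Rhodes theorem* [2] is where these questions arise. An $n$-state automaton has a cascade of $n-1$ permutation-reset components [3, 4], but their groups may be foreign to the automaton. When only its own groups are allowed, the best general bound we know is the $2^n$ components of Maler and Pnueli [5], still used in recent work [6, 7]. Their exponential lower bound concerns the size of the product, and so does not exclude few components. Liu et al. [8] quote a form of the theorem with exponentially many components arranged in at most $n$ levels. Linear size is known for Wheeler automata [9], and linear lower bounds are known for reset cascades [10]. For group word problems, the depth of several linear recurrent models has been related to chains of subgroups [11, 12].

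*Repeated parsing* removes the exponential. We cut the input into blocks and coarsen the cuts in rounds. Each round doubles a weight that cannot exceed $2^n n!$, so $O(n\log n)$ rounds suffice. The scheme draws on factorisation forests [13, 14], locally consistent parsing [15, 16], and deterministic coin tossing [17]. The new ingredients are the weight and a round that doubles it using few components.

**Overview.** Theorem 1 collects the results, which have four parts.

- *Size (§4.1).* Polynomially many neurons always suffice, and near-linearly many suffice without groups (Theorem 2).
- *Depth (§4.1).* $O(n\log n)$ layers always suffice, and $n-1$ suffice without groups (Theorem 3).
- *State degree (§5.1).* Each layer contributes one group extension built from $\mathsf S_d$ (Theorem 4). This gives the converse for every $d$.
- *Lower bounds (§5.2).* Group-free functions need linear depth at every fixed state degree, whatever the width (Theorem 5).

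The main text gives the statements and ideas. Complete proofs are in Appendices A–D.

## 2 Preliminaries

Logarithms are binary, and $\log^* n$ is the number of logarithms needed to bring $n$ to at most $1$. We write $[k]=\{1,\dots,k\}$. Transformations act on the right and compose from left to right.

**Automata.** An automaton has finite state set $Q$, initial state $q_0$, finite input alphabet $\Sigma$, and output map $\theta$. We write $qu$ for the state reached from $q$ on the word $u$. The automaton defines the regular function $F(ua)=\theta(q_0u,a)$. An *$n$-state function* is one defined by an automaton with at most $n$ states. The *canonical automaton* of $F$ is its minimal automaton, and $M(F)$ is the transition monoid of that automaton.

**Degree.** A group *divides* a finite monoid if it is a quotient of one of its subgroups, or equivalently of one of its subsemigroups. A group dividing $M(F)$ divides the transition monoid of every automaton for $F$. An automaton is *$d$-bounded* if every simple group dividing its transition monoid embeds in the symmetric group $\mathsf S_d$. As in [1], the *degree* of $F$ is the least $d\ge1$ for which its canonical automaton is $d$-bounded. Degree one means *group-free*.

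**Lengths of groups.** Let $c(G)$ be the composition length of a finite group $G$. Let $\ell_d(G)$ be the least length of a subnormal series of $G$ in which every factor divides a direct power of $\mathsf S_d$, or $\infty$ if there is none. The value of $\ell_d$ does not increase on subgroups or quotients. It also satisfies $\ell_d(G\times H)=\max(\ell_d(G),\ell_d(H))$ and $\ell_d(G)\le\ell_d(N)+\ell_d(G/N)$ for $N$ normal in $G$.

**Holonomy groups, cf. [3].** The *subset graph* of an automaton has the subsets of $Q$ as vertices and the edges $P\to Pa$. Its strongly connected components are called *classes*. Sets in one class have equal size. Fix a set $K_C$ in each class $C$. The *holonomy group* $G_C$ consists of the permutations of $K_C$ induced by words $u$ with $K_Cu=K_C$. It divides the transition monoid.

## 3 Model

We recall the model of [1], and then introduce the discrete components used in our constructions.

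**Definition 1.** A *MinMax Neuron* of dimension $k$ updates $x\in\mathbb R^k$ on input $u$ by
$$x'_i=\max\Big(s(u)_i,\ \max_{j\in[k]}\min\big(R(u)_{ij},x_j\big)\Big),$$
where $R$ and $s$ are multilayer perceptrons (MLPs). A *layer* consists of neurons with a common input and an MLP that produces an output from the old state, the input, and the new state. A *MinMax RNC* is a sequence of layers with fixed initial states, each reading the output of the preceding one. Its *state degree* is the largest dimension of a neuron. It *implements* $F$ if, for some encoding of letters and some decoding of outputs, it returns $F(u)$ on every nonempty word $u$.

MLPs have a continuous non-polynomial activation, so they can interpolate any function on a finite set [18, Theorem 5.1].

**Definition 2.** A *$d$-register* has state set $V^d$ for a finite set $V$. At each step it executes an *instruction*, which either permutes the coordinates or loads a given tuple. A *register cascade* arranges registers, with initial states, in layers. On input $a_1a_2\cdots$, the instruction of a register at time $t$ is a function of $a_t$ and of the states of earlier layers at time $t-1$.

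A *signal* assigns a value $z_t$ in a finite set to each prefix $a_1\cdots a_t$. A cascade *computes* it if $z_t$ is a function of $a_t$ and of the state of the cascade at time $t-1$.

**Example 1.** A $1$-register is an identity-reset semiautomaton, and any $d$-register can act as one. It can remember the value of a signal at the last time a flag was raised. A *queue* of $m$ registers remembers the last $m$ such values: at each flag the first register loads the signal, and every other register loads the old state of its predecessor.

**Lemma 1.** *If a cascade of $K$ $d$-registers in $L\ge1$ layers computes $F(a_1\cdots a_t)$, then $F$ is implemented by a MinMax RNC with $K$ neurons of dimension $d$ in $L$ layers.*

*Proof.* Take $V=[v]$. To load $c\in V^d$, set every $R_{ij}=1$ and $s=c$. To obtain $x'_i=x_{\pi(i)}$, set $R_{i,\pi(i)}=v$ and all other entries of $R$ and $s$ to $1$. Each layer outputs its input together with its old state, except the last, which outputs a code for the value of $F$. All these functions have finite domains, so MLPs compute them exactly. ∎

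These networks have finite input, state and output spaces. In the terminology of [1], all our upper bounds therefore hold for $\eta$-finite networks and with positive margin.

## 4 Expressivity

The following is our main theorem. Its implied constants are absolute, and in particular do not depend on $d$ or on the alphabet.

**Theorem 1.** *Let $d\ge1$ and $n\ge2$.*

1. *A function is implemented by a MinMax RNC of state degree at most $d$ if and only if it is regular of degree at most $d$.*
2. *Every $n$-state function of degree at most $d$ is implemented at state degree $d$ by a network with $O(n^2\log n)$ neurons, and by a network with at most $\frac83(n-1)\log n$ layers.*
3. *Every group-free $n$-state function is implemented at state degree one by a network with $O(n\log n\log^* n)$ neurons, and by a network with $n-1$ layers.*
4. *Some group-free $n$-state function needs $n-1$ layers at state degree one. Some group-free $n$-state function needs at least $2(n-1)/(d^2+3d+4)$ layers at state degree at most $d$.*

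*Proof.* If $F$ is implemented at state degree at most $d$, then by Theorem 4 it is regular and every simple group dividing $M(F)$ has finite $\ell_d$. Such a group embeds in $\mathsf S_d$ by Lemma 4(a). This is the "only if" part of claim 1.

The "if" part and claims 2 and 3 follow from Lemma 1 and from Theorems 2 and 3, applied to the canonical automaton. The one-state case is trivial. By Lemma 4(b), the holonomy groups satisfy $c(G_C)\le\frac43(n-1)$ and $\ell_d(G_C)\le\frac83\log n$. They are trivial when $F$ is group-free. Claim 4 is Theorem 5. ∎

Every layer contains a neuron, so claim 4 also bounds the number of neurons from below. Claim 1 settles the hierarchy of state degrees. Degree $d$ is strictly more expressive than $d-1$ for $d=2,3$, by the cyclic groups of those orders, and for $d\ge5$, by the alternating groups. Degrees $3$ and $4$ are equally expressive, since the simple subgroups of $\mathsf S_4$ have order $2$ or $3$.

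### 4.1 Realising Semiautomata with Short Cascades

We first minimise the number of registers. The cascade may use groups only to the extent that the automaton contains them.

**Theorem 2.** *Consider a $d$-bounded automaton with $n\ge2$ states, and let $\gamma=\max_C c(G_C)$. A cascade of*
$$O\big(n\log n\,(\log^* n+\gamma)\big)$$
*$d$-registers computes the transformation of $Q$ induced by $a_1\cdots a_t$.*

*Proof sketch (full proof in Appendix B).* Suppose the input is cut into blocks whose actions are known, and compare the images of consecutive blocks. If the earlier image is not mapped onto the later one, we keep the cut and record the image found there. If it is mapped onto the later one within a class, we erase the cut and track the action in a holonomy group. Otherwise the images pass to a new class. The classes met in this way are distinct, so they can serve as identifiers for choosing well-spaced cuts without counting. Every resulting block has at least twice the previous guaranteed weight. After $O(n\log n)$ rounds no cut survives.

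**Corollary 1.** *Every group-free semiautomaton with $n\ge2$ states is a homomorphic image of a subsemiautomaton of a cascade of $O(n\log n\log^* n)$ identity-reset semiautomata. The same holds with $O(n^2\log^2 n\log^* n)$ two-state identity-reset semiautomata.*

Next we minimise the number of layers and leave the width unrestricted.

**Theorem 3.** *Consider an automaton with $n$ states for which $\ell=\max(1,\max_C\ell_d(G_C))$ is finite. There is a cascade of $d$-registers in $(n-1)\ell$ layers whose state determines the state of the automaton at all times.*

*Proof sketch (full proof in Appendix C).* As in [3, 4], we track nested sets of sizes $n,n-1,\dots,1$ around the true state. While a set moves injectively, it passes through each class at most once. Separate registers for the classes can therefore work in parallel. This separate treatment of classes follows an idea from Tilson's theory of categories [19].

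## 5 Lower Bounds

### 5.1 Group-based functions

**Theorem 4.** *If $F$ is implemented by a MinMax RNC with $L$ layers and state degree at most $d$, then $F$ is regular and every group $G$ dividing $M(F)$ has $\ell_d(G)\le L$.*

*Proof sketch (full proof in Appendix D).* Thresholding turns a MinMax update into a union-preserving map on subsets of $[d]$. A group of such maps permutes at most $d$ irreducible sets. Hence each layer extends the groups of the earlier layers by a subgroup of a power of $\mathsf S_d$.

**Corollary 2.** *If $M(F)$ is a nontrivial group $G$, the least number of layers implementing $F$ at state degree at most $d$ is exactly $\ell_d(G)$, where $\infty$ means that no network exists.*

*Proof.* Theorem 4 gives the lower bound, and Lemmas 1 and 3 give the upper bound. ∎

For instance, the word problem of $\mathsf S_4$ takes one layer at state degree $4$ and is impossible at state degree $2$. At state degree $3$ it takes exactly two layers: $\mathsf S_4$ is an extension of the Klein group with quotient $\mathsf S_3$, and it has an element of order $4$.

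### 5.2 Group-free functions

**Theorem 5.** *Let $n\ge2$.*

(a) *Some group-free $n$-state function needs $n-1$ layers at state degree one.*

(b) *Some group-free $n$-state function needs at least $2(n-1)/(d^2+3d+4)$ layers at state degree at most $d$, for every $d$.*

*Proof sketch (full proof in Appendix D).* Part (a) uses counting up to a threshold, the witness known for reset cascades [10]. Neurons of dimension two can count in binary, so (b) needs another witness. We use an automaton that evaluates nested NAND gates, with nested test words in the style of temporal-logic lower bounds [20]. For a layer to keep two test words apart through one more level, it must move one step down a chain of idempotent Boolean matrices. Such chains have only $O(d^2)$ terms [21].

## 6 Conclusion

The state degree that a function requires is exactly its group-theoretic degree, and polynomially many neurons of that dimension suffice. For group-free functions, the network of Theorem 2 is optimal in the worst case, up to logarithmic factors, in both neurons and layers.

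**Limitations.** (i) We count neurons and layers, and the MLPs may be exponentially large. (ii) The scalar neurons of Theorem 2 hold $O(n\log n)$ bits; Corollary 1 gives the count for one-bit states. (iii) The networks of Theorem 3 may have exponential width. (iv) For fixed $d\ge2$, the worst-case number of neurons remains between $\Omega(n)$ and $O(n^2\log n)$, and the worst-case depth between $\Omega(n)$ and $O(n\log n)$.

# Appendices

## A Preliminary Results

For each set $P$ in a class $C$, fix a bijection $\alpha_P:K_C\to P$ induced by a word. When $P$ and $Pu$ both lie in $C$, define $[P,u]=\alpha_P\,u\,\alpha_{Pu}^{-1}$.

**Lemma 2 (Coordinates).** *We have $[P,u]\in G_C$, and $[P,uv]=[P,u]\,[Pu,v]$ whenever $P,Pu,Puv\in C$. The word $u$ induces the map $\alpha_P^{-1}[P,u]\,\alpha_{Pu}$ on $P$.*

*Proof.* Choose a word $w$ with $Puw=K_C$. Both $\alpha_Puw$ and $\alpha_{Pu}w$ lie in $G_C$, and $[P,u]=(\alpha_Puw)(\alpha_{Pu}w)^{-1}$. The other claims follow from the definition. ∎

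A *group counter* for a finite family of finite groups holds an element of one of them, initially an identity. At each step it is either restarted at the identity of a specified group, or multiplied on the right by a specified element of the current group.

**Lemma 3 (Group counters).** *Suppose a cascade computes the current group and the commands of a group counter. The value of the counter can be decoded from the current group and the state of $\max_G\ell_d(G)$ additional layers of $d$-registers, if this number is finite. If all composition factors of the groups embed in $\mathsf S_d$, then $\max_G c(G)$ additional $d$-registers suffice.*

*Proof.* We use the Krasner–Kaloujnine coordinates [22]. For each group fix a series $G=G_0\trianglerighteq\cdots\trianglerighteq G_m=1$, padded to a common length. Choose a representative $\sigma_j(k)$ of each coset $k\in G_{j-1}/G_j$, with $\sigma_j(1)=1$. Every $g\in G$ is uniquely a product $\sigma_m(k_m)\cdots\sigma_1(k_1)$.

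The coordinates $k'_j$ of $gh$ are given by $h_1=h$ and
$$k'_j=k_j\cdot(h_jG_j),\qquad h_{j+1}=\sigma_j(k_j)\,h_j\,\sigma_j(k'_j)^{-1}\in G_j .$$
Thus $k_j$ is multiplied by an element that depends only on $G$, $h$ and $k_1,\dots,k_{j-1}$.

A $d$-register can hold an element of $\mathsf S_d$ and multiply it on the right. If $G_{j-1}/G_j$ is a quotient of $H\le\mathsf S_d^{\,b}$, let $b$ registers of layer $j$ hold a preimage of $k_j$ in $H$, and multiply it by a preimage of the required element. A restart loads the identity everywhere. This represents the identity of every group, so all groups can share the same registers. For the second claim, use composition series and $b=1$. ∎

**Lemma 4.**

(a) *A simple group $T$ with $\ell_d(T)<\infty$ embeds in $\mathsf S_d$.*

(b) *Let $G\le\mathsf S_m$. Then $c(G)\le\frac43(m-1)$. If every simple group dividing $G$ embeds in $\mathsf S_d$, then $\ell_d(G)\le\frac83\log m$.*

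*Proof.* (a) The group $T$ divides a direct power of $\mathsf S_d$. By the Jordan–Hölder theorem it divides $\mathsf S_d$. Take $H\le\mathsf S_d$ of least order that maps onto $T$. The stabiliser of a point moved by $H$ is a proper subgroup of index at most $d$. By minimality, its image is a proper subgroup of $T$, again of index at most $d$. Being simple, $T$ acts faithfully on the cosets of this image.

(b) By [23, Theorems 1.2 and 1.3], a permutation group of degree $m$ has composition length at most $\frac43(m-1)$, and at most $\frac83\log m-\frac43$ if it is primitive and $m\ge2$. We prove the bound on $\ell_d$ by induction on $m$, the case $m=1$ being trivial.

If $G$ is primitive, use $\ell_d(G)\le c(G)$. If $G$ is intransitive, it embeds in the product of its actions on its orbits. Otherwise $G$ permutes $b$ blocks of size $m/b$, with $1<b<m$. The kernel of this action embeds in the product of its actions on the blocks. Hence $\ell_d(G)\le\frac83\log(m/b)+\frac83\log b$. ∎

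## B Size (Proof of Theorem 2)

### B.1 Weights and marks

For $S\subseteq Q$ and a word $u$ that is injective on $S$, let $\nu(S,u)$ be the number of distinct sets $Su'$, where $u'$ ranges over all prefixes of $u$, including the empty one. Define
$$\operatorname{wt}(S,u)=2^{\,n-|S|}\,(n-|S|)!\;\nu(S,u),$$
$$\omega(P,u)=\min\{\operatorname{wt}(S,u): S\subseteq P,\ u\text{ is injective on }S\}.$$
Taking $S=\emptyset$ shows that
$$1\le\omega(P,u)\le 2^n n!.\tag{1}$$

**Lemma 5.** *If $S\subseteq P$, the word $u$ is injective on $S$, and $|S|<|Pu|$, then $\operatorname{wt}(S,u)\ge2\,\omega(P,u)$.*

*Proof.* Choose $q\in P$ with $qu\notin Su$, and put $S'=S\cup\{q\}$. Then $u$ is injective on $S'$. For every prefix $u'$, the set $S'u'$ is $Su'$ together with one of the $n-|S|$ states outside it. Hence $\nu(S',u)\le(n-|S|)\,\nu(S,u)$, which gives $\omega(P,u)\le\operatorname{wt}(S',u)\le\frac12\operatorname{wt}(S,u)$. ∎

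The next lemma is a one-sided form of deterministic coin tossing [17].

**Lemma 6.** *Let $\Lambda$ be a set with at most $2^n$ elements. There are an integer $r\ge5$ with $r=O(\log^* n)$ and a set $H\subseteq\Lambda^r$ with the following property. In a sequence $\lambda_1,\dots,\lambda_m$ of pairwise distinct elements of $\Lambda$, call $i\ge r$ marked if $(\lambda_{i-r+1},\dots,\lambda_i)\in H$. Then distinct marked positions differ by at least $3$, and some position is marked if $m\ge r+140$.*

*Proof.* For distinct nonnegative integers $x,y$, let $j$ be the least bit position at which they differ. Put $\varphi(x,y)=2j+y_j$, where $y_j$ is bit $j$ of $y$. If $x\ne y$ and $y\ne z$, then $\varphi(x,y)\ne\varphi(y,z)$, because equality would give $y_j=z_j$ at a position where $y$ and $z$ differ.

Applying $\varphi$ to adjacent terms of a sequence thus keeps adjacent terms distinct, and it reduces a range of $k$ values to $2\lceil\log k\rceil$ values. Number the elements of $\Lambda$ and iterate $s=O(\log^* n)$ times. We obtain a map $\psi:\Lambda^{s+1}\to\{0,\dots,5\}$ that takes different values on consecutive windows of any sequence with distinct adjacent terms.

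For $i>2s$ put
$$\chi_i=\big(\psi(\lambda_{i-s},\lambda_{i-s+1},\dots,\lambda_i),\ \psi(\lambda_{i-2s},\lambda_{i-2s+2},\dots,\lambda_i)\big).$$
There are $36$ possible colours, which we order linearly. Positions at distance $1$ or $2$ have different colours. Let $r=2s+5$, and mark $i$ when $\chi_{i-2}$ is the largest of $\chi_{i-4},\dots,\chi_i$. This depends only on the last $r$ terms. Two marks cannot be within distance $2$, since each central colour would exceed the other.

If $m\ge r+140$, start at position $r+68$ and repeatedly move to a position of larger colour within distance $2$. There are at most $35$ moves, so we stay in $[r-2,r+138]$. If we stop at $j$, then $j+2$ is marked. ∎

We fix $r$ and $H$ for the set $\Lambda$ of classes of the subset graph.

### B.2 Parsings

A *parsing* assigns to each infinite input a finite or infinite sequence of *cuts* $0=t_0<t_1<\cdots$ and sets $P_0=Q,P_1,\dots$ of states. The *blocks* $u_i=a_{t_{i-1}+1}\cdots a_{t_i}$ must satisfy $P_{i-1}u_i\subseteq P_i$. The parsing has *weight at least $W$* if $\omega(P_{i-1},u_i)\ge W$ for every block of every input.

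A cascade *computes* the parsing if it computes two signals:

- whether $t$ is a cut;
- the map $p_t:P_{i-1}\to Q$ induced by $a_{t_{i-1}+1}\cdots a_t$, where $t_{i-1}$ is the last cut strictly before $t$.

**Lemma 7 (Doubling).** *If a cascade computes a parsing of weight at least $W$, then adding at most $2r+142+\gamma$ $d$-registers yields a cascade that computes a parsing of weight at least $2W$.*

*Proof.* **Construction.** Put $I_0=Q$ and $I_i=P_{i-1}u_i$. Then $I_i\subseteq P_i$ and $I_{i-1}u_i\subseteq I_i$. Each index $i\ge1$ has exactly one of three types.

- It is a *drop* if $I_{i-1}u_i\ne I_i$.
- It is *smooth* if $I_{i-1}u_i=I_i$ and the sets $I_{i-1},I_i$ lie in the same class.
- It is a *descent* if $I_{i-1}u_i=I_i$ and they lie in different classes. In this case $I_{i-1}$ is not reachable from $I_i$.

Drops and descents are called *events*. The *label* of an event $i$ is the class of $I_i$. A *run* is a maximal sequence of consecutive events that are all descents. From the start to the end of a run, the sets $I_i$ lie along one walk in the subset graph, and each descent leaves a class for good. The labels within a run are therefore pairwise distinct.

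*Select* every drop, and every descent that Lemma 6 marks within its run. Whether an event is selected depends only on the types and labels of that event and of the $r-1$ events before it. Among any $r+140$ consecutive events, one is selected.

The new parsing has as cuts $0$ and the times $t_i$ of selected events, and it assigns the set $I_i$ to the cut $t_i$. It is a parsing because $I_{i-1}u_i\subseteq I_i$ for all $i$.

**Weight.** Let $u=u_{b+1}\cdots u_e$ be a new block, so that $e$ is selected and $b$ is the previous selected event or $0$. Let $S\subseteq I_b$ be a set on which $u$ is injective. We show that $\operatorname{wt}(S,u)\ge2W$.

For $b\le j\le e$ put $S_j=Su_{b+1}\cdots u_j$. These sets have equal size, and $S_j\subseteq I_j\subseteq P_j$. Consequently
$$\operatorname{wt}(S,u)\ \ge\ \operatorname{wt}(S_{j-1},u_j)\ \ge\ W\qquad(b<j\le e).\tag{2}$$

Suppose first that $S_j\ne I_j$ for some $j$ with $b<j\le e$. Then $|S_{j-1}|<|P_{j-1}u_j|$, so Lemma 5 and (2) give $\operatorname{wt}(S,u)\ge2W$. This covers the case where $e$ is a drop, since then $S_e\subseteq I_{e-1}u_e\subsetneq I_e$.

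Otherwise $e$ is a marked descent and $S_j=I_j$ for all $b<j\le e$. By Lemma 6, the two events preceding $e$ are unselected descents. Let $j$ be the later of the two, so that $b+2\le j<e$. Every set visited from $S_{j-2}$ while reading $u_{j-1}$ can reach $I_{j-1}$. Every set visited from $S_j$ while reading $u_{j+1}$ is reachable from $I_j$. Since $j$ is a descent, these two families are disjoint. Hence
$$\operatorname{wt}(S,u)\ \ge\ \operatorname{wt}(S_{j-2},u_{j-1})+\operatorname{wt}(S_j,u_{j+1})\ \ge\ 2W .$$

**Computation.** At time $t$, let $t_{i-1}$ be the last old cut strictly before $t$. Let $e\le i-1$ be the last event so far, or $0$ if there is none. We append the following components in order, each register in its own layer.

1. One register starts at $Q$ and loads the image of $p_t$ at each old cut. At time $t-1$ it holds $I_{i-1}$. When $t=t_i$, this set and $p_t$ determine $I_i$ and the type of $i$.

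2. One register starts at $Q$ and loads $I_i$ at each event $i$. At time $t-1$ it holds $I_e$.

3. A group counter is restarted at time $0$ and at each event, with the holonomy group of the class of the set then held in item 2. At each smooth index $i$ it is multiplied by $[I_{i-1},u_i]$, and otherwise it is unchanged. The automaton is $d$-bounded, so Lemma 3 provides this counter with $\gamma$ registers.

   The indices $e+1,\dots,i-1$ are smooth. By Lemma 2, the counter together with $I_e$ and $I_{i-1}$ determines the map that $u_{e+1}\cdots u_{i-1}$ induces on $I_e$. Composing it with $p_t$, we compute the map $h_t:I_e\to Q$ induced by $a_{t_e+1}\cdots a_t$.

4. A queue of $2r+140$ registers, initially blank, records at each event $i$ its type, its label, and the map $h_{t_i}$.

The queue and the current signals determine whether $t$ is a new cut. They also determine which of the last $r+140$ events before $t$ were selected. If none was, then fewer than $r+140$ events precede $t$ and the last new cut is $0$. In either case the queue holds the maps of all events strictly between the last new cut and $t$. Composing these maps in order, followed by $h_t$, gives the map required by the new parsing. ∎

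### B.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Start with the parsing in which every time is a cut and every $P_i$ is $Q$. It needs no registers, and its weight is at least $1$. Apply Lemma 7 a total of $\lfloor\log(2^nn!)\rfloor+1=O(n\log n)$ times. Each application adds $O(\log^* n+\gamma)$ registers.

Any block of the resulting parsing would have $\omega>2^nn!$, contrary to (1). So $0$ is the only cut, and $p_t$ is the transformation of $Q$ induced by $a_1\cdots a_t$. ∎

*Proof of Corollary 1.* Apply Theorem 2 with $d=1$ and $\gamma=0$. Add a register that starts at the identity and loads $p_t$ at every step, and a register that keeps an arbitrary state $q$ forever. On the configurations reachable for the various choices of $q$, the map to $q\,p_t$ is a homomorphism onto the semiautomaton.

Each register stores a bounded number of subsets and partial maps of $Q$, which takes $O(n\log n)$ bits. Each bit can be held by its own two-state identity-reset semiautomaton. ∎

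## C Depth (Proof of Theorem 3)

We prove the following for $k=n,n-1,\dots,1$. There is a cascade with $(n-k)\ell$ layers whose state at time $t$ determines a set $P_t\subseteq Q$ such that
$$|P_t|=k,\qquad q_0\in P_0,\qquad P_{t-1}a_t\subseteq P_t.\tag{3}$$
For $k=n$ take $P_t=Q$. For $k=1$, condition (3) gives $P_t=\{q_0a_1\cdots a_t\}$, which proves the theorem. Assume the claim for some $k\ge2$.

**Construction.** Call $t$ a *break* if $t=0$ or $|P_{t-1}a_t|<k$. Let $P'_0$ be a $(k-1)$-subset of $P_0$ containing $q_0$. At a later break, choose by a fixed rule a $(k-1)$-set $P'_t$ with $P_{t-1}a_t\subseteq P'_t\subseteq P_t$. At any other time $a_t$ maps $P_{t-1}$ bijectively onto $P_t$, and we put $P'_t=P'_{t-1}a_t$. Then $P'_t\subseteq P_t$ at all times, and the sets $P'_t$ satisfy (3) for $k-1$.

We add the following components in parallel.

- One register loads $(P_t,P'_t)$ at each break, and starts with this value for $t=0$.
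- For each class $C$ of $k$-sets, an *exit register* loads $(P_{t-1},a_t)$ whenever $t$ is not a break, $P_{t-1}\in C$, and $P_t\notin C$.
- For each such class, a counter for $G_C$ is restarted whenever $P_t\in C$ and either $t$ is a break or $P_{t-1}\notin C$. It is multiplied by $[P_{t-1},a_t]$ whenever $t$ is not a break and $P_{t-1},P_t\in C$. Otherwise it is unchanged.

All commands depend only on $P_{t-1}$, $a_t$ and $P_t$, which the existing cascade computes. By Lemma 3, the new components fit in $\ell$ layers.

**Decoding.** Let $b\le t$ be the last break. The first register gives $P_b$ and $P'_b$. The sequence $P_b,\dots,P_t$ is a walk in the subset graph, so it meets each class in at most one interval of time. We recover the action of the input on these intervals in order.

Suppose we know the first set $P$ of the interval for a class $C$; initially $P=P_b$. The last set of the interval is $P_t$ if $P_t\in C$, and otherwise it is stored in the exit register of $C$. The counter of $C$ holds $[P,u]$, where $u$ is the word read within the interval. Lemma 2 then gives the map that $u$ induces on $P$. If $P_t\notin C$, the exit register also gives the next letter, and hence the first set of the next interval.

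Composing these maps gives the action of $a_{b+1}\cdots a_t$ on $P_b$. Applying it to $P'_b$ gives $P'_t$, as required. ∎

## D Lower Bounds (Proofs of Theorems 4 and 5)

### D.1 Boolean maps

Let $\mathcal B_k$ be the monoid of self-maps $f$ of the power set of $[k]$ that satisfy $(S\cup T)f=Sf\cup Tf$. We allow $\emptyset f\ne\emptyset$. A *chain* is a sequence of idempotents $g_0,\dots,g_m$ of $\mathcal B_k$ in which each $g_{j+1}$ lies in $\mathcal B_kg_j\mathcal B_k$ and has a smaller image than $g_j$. Put $\kappa=(d^2+3d+4)/2$.

Part (a) of the next lemma is the affine form of a classical fact about Boolean matrices [24].

**Lemma 8.** *Let $k\le d$.*

(a) *Every subgroup of $\mathcal B_k$ embeds in $\mathsf S_d$.*

(b) *Every chain in $\mathcal B_k$ has at most $\kappa$ terms.*

*Proof.* (a) Let $e$ be the identity of the subgroup. The image of $e$ is a union-closed family with least member $\emptyset e$, and the group acts faithfully on it by union-preserving permutations. Call a member *irreducible* if it is neither $\emptyset e$ nor the union of two strictly smaller members.

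Every member other than $\emptyset e$ is a union of sets $\{j\}e$, so there are at most $k$ irreducibles. Every such member is also a union of irreducibles. The group therefore acts faithfully on a set of size at most $k$.

(b) Boolean matrices of size $k+1$ are the union-preserving maps on subsets of $\{0\}\cup[k]$ that fix $\emptyset$. Send $f\in\mathcal B_k$ to the matrix that maps each nonempty $S$ to $(S\setminus\{0\})f\cup\{0\}$. This preserves products and increases the size of each image by one.

A chain thus gives a strictly descending sequence of regular $\mathcal D$-classes, that is, of principal two-sided ideals generated by idempotents. By [21, Theorem 2], such a sequence in the monoid of $m\times m$ Boolean matrices has at most $(m^2+m+2)/2$ terms. Take $m=k+1\le d+1$. ∎

### D.2 From networks to Boolean maps

Fix an $L$-layer MinMax RNC of state degree at most $d$ that implements $F$. As observed in [1], only finitely many values occur on encoded words. Indeed, a layer with finitely many possible inputs has finitely many coefficient values. Each of its state coordinates equals a coefficient or an initial coordinate, so it has finitely many states and outputs.

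Let $V\subseteq\mathbb R$ be a finite set with $|V|\ge2$ that contains all these coefficients and initial coordinates. Give each neuron of dimension $k$ the state set $V^k$. Let $Y_i$ be the product of the state sets of the neurons in the first $i$ layers, with $Y_0$ a singleton.

The input of layer $i$ is determined by the letter and the old state $y\in Y_{i-1}$. For those $y$ that occur in no execution, we let layer $i$ keep its state. Words then act on every $Y_i$, compatibly with the projections. The set $Y_L$ carries a finite automaton for $F$, so $F$ is regular.

A *channel* of layer $i$ is a neuron of that layer, say of dimension $k$, together with a threshold $\tau\in V\setminus\{\min V\}$. Its value is the set $S=\{j:x_j\ge\tau\}$. A MinMax update replaces $S$ by
$$\{j:s_j\ge\tau\}\ \cup\ \{j: R_{jj'}\ge\tau\text{ for some }j'\in S\},$$
which is a map in $\mathcal B_k$. For a fixed channel, write $u_y\in\mathcal B_k$ for the map induced by the word $u$ when the earlier layers start in $y\in Y_{i-1}$. Then
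$$(uv)_y=u_y\,v_{yu}.\tag{4}$$

The channels determine the state of the layer, and each channel can take any subset of $[k]$ as its value. Hence two words act equally on $Y_i$ if and only if they act equally on $Y_{i-1}$ and induce the same maps $u_y$ for all channels and all $y$.

### D.3 Proof of Theorem 4

We show by induction on $i$ that every subgroup $G$ of the transition monoid of $Y_i$ has $\ell_d(G)\le i$. The case $i=0$ is trivial.

Let $e$ be the identity of $G$, and let $N$ be the kernel of the projection of $G$ to the transition monoid of $Y_{i-1}$. By induction, $\ell_d(G/N)\le i-1$.

Every $u\in N$ fixes every $y\in Y_{i-1}e$. For such $y$ and any channel, (4) shows that $u\mapsto u_y$ is a homomorphism from $N$ onto a subgroup of $\mathcal B_k$. These homomorphisms jointly determine the action of $u$ on $Y_ie$, and so they determine $u=eu$. By Lemma 8(a), $N$ embeds in a direct power of $\mathsf S_d$. Thus $\ell_d(G)\le i$.

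Every group dividing $M(F)$ is a quotient of such a group for $i=L$. ∎

### D.4 Proof of Theorem 5

**Part (a).** Over the alphabet $\{a\}$, let $F(a^t)$ be $1$ if $t\ge n$ and $0$ otherwise. This is a group-free $n$-state function.

Every element of $\mathcal B_1$ is constant or the identity, and hence idempotent. We claim that $a^i$ and $a^{i+1}$ act equally on $Y_i$. By induction, $z=ya^{i-1}$ is fixed by $a$ for every $y\in Y_{i-1}$. Therefore
$$(a^{i+1})_y=(a^{i-1})_y\,a_z\,a_z=(a^i)_y,$$
which proves the claim. It follows that $F(a^t)$ is constant for $t\ge L+1$. Since $F(a^{n-1})\ne F(a^n)$, we obtain $L\ge n-1$.

**Part (b): the automaton.** Take the ordered states $*<0<1<\cdots<n-2$, with initial state $*$, and the letters $b,c_0,\dots,c_{n-2}$. The letter $b$ acts as the identity. The letter $c_j$ sends $*$ to $j$, sends $0,\dots,j-1$ to $*$, and fixes the other states. Let $F(u)$ be the state reached on $u$.

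To see that $F$ is group-free, consider states $x<y$ and a letter that does not merge them. If the letter is $b$, or $c_j$ with $j\le y$, then $y$ is fixed and remains the larger state. If it is $c_j$ with $j>y$, then $x=*$ and the maximum of the pair rises to $j$.

Suppose a word $u$ had a cycle of length $m\ge2$ containing $x<y$. The word $u^m$ fixes both states, so while it is read they never merge and their maximum never rises. Every letter then fixes $y$, contradicting $yu\ne y$. Hence no word has a nontrivial cycle.

**The test words.** Choose $N\ge1$ such that $u^N$ acts idempotently on $Y_L$ for every word $u$. Define $v_0=b$, $w_0=c_0$, and, for $j<n-2$,
$$v_{j+1}=(v_j^Nw_j^Nv_j^N)^N\,c_{j+1},\qquad w_{j+1}=v_j^N\,c_{j+1}.$$
Both $v_j$ and $w_j$ fix the state $j$. By induction, $v_j$ sends $*$ to $*$ and $w_j$ sends $*$ to $j$. Thus $F(v_jb)\ne F(w_jb)$, and
$$v_j\text{ and }w_j\text{ act differently on }Y_L\text{ for every }j\le n-2.\tag{5}$$

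**One layer.** Suppose $v_j$ and $w_j$ act equally on $Y_{i-1}$. By idempotence of $N$-th powers, so do $v_{j+m}$ and $w_{j+m}$ whenever $j+m\le n-2$. Fix a channel of layer $i$.

*Claim.* If $(v_{j+m})_y\ne(w_{j+m})_y$ for some $y\in Y_{i-1}$, then there is a chain $g_0,\dots,g_m$ with $(v_{j+m})_y\in\mathcal B_kg_m\mathcal B_k$.

For $m=0$ take the identity. For the step from $m$ to $m+1$, write $v=v_{j+m}$, $w=w_{j+m}$, and $c=c_{j+m+1}$. Put $z=yv^N$, which is fixed by both $v^N$ and $w^N$. Define
$$p=(v^N)_y,\qquad e=(v^N)_z,\qquad f=(w^N)_z,\qquad g=(efe)^N .$$
By (4) and the choice of $N$, the maps $e,f,g$ are idempotent and $pe=p$. Moreover,
$$(v_{j+m+1})_y=p\,g\,c_z,\qquad (w_{j+m+1})_y=p\,e\,c_z .$$

Assume these two maps differ. Then $g\ne e$, and hence $f\ne e$. Expanding $e$ and $f$ by (4), we find a point $y'=zv^h$ with $0\le h<N$ and $v_{y'}\ne w_{y'}$. The induction hypothesis gives a chain $g_0,\dots,g_m$ with $v_{y'}\in\mathcal B_kg_m\mathcal B_k$. Since $v_{y'}$ is a factor of $e$, both $e$ and $g$ lie in this ideal.

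We have $g=ge$, so the image of $g$ is contained in that of $e$. If the images were equal, the idempotent $g$ would fix the image of $e$ pointwise, giving $g=eg=e$. The image of $g$ is therefore smaller than that of $e$, and so smaller than that of $g_m$. Setting $g_{m+1}=g$ proves the claim.

**All layers.** By Lemma 8(b), the hypothesis of the claim cannot hold for $m=\kappa$. So if $v_j$ and $w_j$ act equally on $Y_{i-1}$ and $j+\kappa\le n-2$, then $v_{j+\kappa}$ and $w_{j+\kappa}$ act equally on $Y_i$.

The words $v_0$ and $w_0$ act equally on the singleton $Y_0$. If $L\kappa\le n-2$, then $v_{L\kappa}$ and $w_{L\kappa}$ act equally on $Y_L$, contradicting (5). Hence
$$L\ \ge\ \frac{n-1}{\kappa}\ =\ \frac{2(n-1)}{d^2+3d+4}.\qquad∎$$
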